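# The Price of Reward-Free Tuning in Batch Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch imitation learning promises to work without a reward function and without access to the environment, but hyperparameter tuning usually brings both back. Smith et al. (2023) remove the environment from tuning, while still using the true reward. We determine the cost of removing the reward as well.

The task is to select, among given deterministic policies, one whose imitation error is at most $C$ times the best plus $\epsilon$. The data are $N$ expert transitions and $n$ exploratory transitions per state-action pair. For $S$ states, mixing time $t$, constant $C\ge4$ and $\epsilon\le1/t$, we prove that selection is possible if and only if, up to logarithmic factors,
$$n\gtrsim St^2,\qquad N\gtrsim \frac{t\min\{t,\sqrt S\}}{\epsilon},\qquad n+N\gtrsim\frac{St^2}{\epsilon}.$$
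The lower bounds hold for every algorithm, with only two candidates. By contrast, training an imitator, or tuning with the reward, needs $n$ at most logarithmic in $S$. With unlimited demonstrations, we also find the best factor $C$ at every exploratory budget.

## 1 Introduction

Imitation learning (IL) is most useful where rewards are hard to specify and experiments are dangerous. Smith et al. (2023) accordingly ask for IL methods that use only logged data and never consult the true reward. Their algorithm, ILBRL, meets both requirements during training. It rewards the state-action pairs seen in an expert dataset, and optimises this *intrinsic* reward on a second, exploratory dataset.

They also observe that both requirements are routinely broken during tuning, and propose an offline protocol for choosing among trained policies. As they point out, this protocol needs the true rewards of the logged transitions.

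Their own theory suggests a repair: score the candidates by intrinsic reward. By their Lemma 7, imitation error is at most $1+4t$ times the shortfall in average intrinsic reward. Once all of the expert's pairs have been seen, that shortfall is at most the imitation error. The repair therefore selects a policy within a factor $1+4t$ of the best. We ask how far any method can improve this factor, and with how much data.

**Contributions.** We give lower bounds for all selection rules, and algorithms that match them up to logarithms.

For a constant factor, Theorem 1 describes all feasible pairs of dataset sizes. Each dataset has a minimum size that no amount of the other can replace. There is also a larger cost that either dataset can pay.

Theorem 2 treats every factor, given unlimited demonstrations. For $\epsilon\le1/t$, the best factor is, up to logarithms,
$$\min\left\{t,\ \ 1+\frac{t\,S^{1/4}}{n^{1/2}}+\Big(\frac{St}{n}\Big)^{1/2}+\Big(\frac{St^2}{n}\Big)^{1/4}\right\}.\tag{1}$$
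Thus the intrinsic reward is an essentially optimal tuning criterion until $n$ reaches $\sqrt S+S/t$. At $n=S$, which is enough to learn every transition distribution to constant accuracy, a factor of about $\sqrt t$ is still unavoidable.

## 2 Preliminaries

**Markov Decision Processes.** We consider MDPs with at most $S$ states and finitely many actions. An ergodic policy $\pi$ has a stationary distribution $\rho_\pi$ over state-action pairs. We write $\|\nu\|=\max_F|\nu(F)|$, so $\|\rho-\rho'\|$ is total variation distance. A policy has mixing time at most $t$ if, from every start, its state distribution after $t$ steps is within $1/4$ of stationarity. Every $t$ steps then at least halve the distance between two state distributions (Levin and Peres, 2017, Chapter 4).

**Reward-Free Selection.** An instance consists of an MDP, an expert $\pi_E$ and candidates $\pi_1,\dots,\pi_K$. These policies are deterministic and ergodic, with mixing time at most $t$. The error of candidate $k$ is
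$$d_k=\|\rho_k-\rho_E\|,\qquad d_*=\min_kd_k.$$
This is its largest average-reward regret against the expert over rewards in $[0,1]$, which is the criterion of Smith et al. As in their protocol, candidates are fixed before the evaluation data are drawn.

For $C\ge1$ and $\epsilon\in(0,1)$, a *$(C,\epsilon)$-selector* receives $t$, the candidates and the data. On every instance, with probability at least $1-\delta$, it returns $\hat k$ with
$$d_{\hat k}\le C\,d_*+\epsilon .$$

**Data.** The expert dataset is one trajectory of $N$ transitions. The exploratory dataset consists of $n$ *parallel samples* (Kearns and Singh, 1998), that is, $n$ independent successors of every state-action pair. Corollary 1 covers exploratory trajectories. We say that the expert is *known* if the selector is given $\pi_E$ and its transition matrix. Lower bounds in that model hold for every $N$.

**Notation.** Throughout,
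$$\tau=\min\{t,\ C/\epsilon\},\qquad B=\frac{\sqrt S\,t\tau}{C^2}+\frac{St}{C^2}+\frac{St\tau}{C^4}.$$
The letter $c$ denotes a sufficiently small absolute constant. The notation $\tilde O$ hides powers of $\log(SKt/(\epsilon\delta))$.

*Remark.* The candidates need a mixing bound too. Suppose a home state leads to a second state with probability $\eta$. The expert returns at once, while two candidates return with probabilities $\sqrt\eta$ and $\eta^2$, in unknown order. As $\eta\to0$, their errors tend to $0$ and $1$, yet no dataset of fixed size distinguishes them.

## 3 Tuning by Paired Rollouts

Two deterministic policies with close stationary distributions rarely disagree. Their difference can therefore be estimated more cheaply than either distribution.

Let $L$ be a large constant multiple of $\log(SKt/(\epsilon\delta))$, rounded up, and put $T=tL+1$ and $\zeta=2^{-L}$. A *block* of $\pi$ is a stationary path of $T$ state-action pairs.

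A *paired rollout* of $(\pi,\pi')$ consists of a block of $\pi$ and a path of $\pi'$ of the same length. The second path copies the first until they reach a state where the policies disagree. We call this event a *split*. The second path then continues with fresh transitions. Let $Y$ and $Y'$ be the last pairs of the two paths. From $M$ independent paired rollouts we form
$$\hat\Delta(F)=\frac1M\sum_{j=1}^M\big(\mathbf 1_F(Y_j')-\mathbf 1_F(Y_j)\big).$$
Expert blocks can be read from the demonstration, which also shows where splits occur.

With plentiful demonstrations, we compare each candidate directly with the expert. A *test at scale $\sigma$* must accept candidate $k$ if $d_k\le\sigma$, and reject it if $d_k>C\sigma/2$.

> **Algorithm 1: Selection by testing**
> 1. Test every candidate at every scale $\sigma=2^i\epsilon/C<2$, for $i=0,1,\dots$
> 2. Return a candidate accepted at the smallest scale.

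If all tests are correct, the best candidate is accepted at some scale at most $2d_*+\epsilon/C$. The output then has error at most $Cd_*+\epsilon$.

With scarce demonstrations, we first use the exploratory data to find where the candidates differ.

> **Algorithm 2: Selection by learned test sets**
> 1. For each two candidates $j,k$, simulate paired rollouts and let $F_{jk}=\{z:\hat\Delta(z)>0\}$.
> 2. For each candidate $k$ and each set $F$ from step 1, estimate $(\rho_k-\rho_E)(F)$.
> 3. Return the candidate whose largest absolute estimate is smallest.

## 4 Prior Work

**Offline Policy Selection.** Paine et al. (2020) tune offline RL by off-policy evaluation, and Smith et al. (2023) add a stage that tunes the evaluator. Liu et al. (2023) relate the hardness of selection to that of evaluation. All of these use rewards. Hussenot et al. (2021) raise the problem of tuning IL without rewards and compare proxy criteria empirically. We know of no earlier minimax analysis of selection that is both offline and reward-free.

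**Theory of Imitation.** The factor $1+4t$ comes from Ciosek (2022). Chang et al. (2021) give upper bounds for imitation through a model learned from exploratory data. Foster et al. (2024) and Rohatgi et al. (2025) study imperfect policy classes through distances between trajectory distributions. Those distances do not separate the candidates in our first example, which depart from the expert equally often.

Our $\sqrt S/\epsilon$ upper bound adapts the idea of simulating the expert on states already seen (Rajaraman et al., 2020; Swamy et al., 2022). The corresponding lower bound hides expert actions at unseen states, as in Rajaraman et al. (2021).

**Distribution Testing.** The dependence on $S$ in two of our lower bounds comes from tolerant identity testing. We use the characterisation of Canonne et al. (2022), which builds on Paninski (2008) and Valiant and Valiant (2011). Algorithm 2 follows the minimum distance method of Yatracos (1985). Gerber and Polyanskiy (2024) study the trade-off between simulated and real samples for independent data. Our contribution is to determine how mixing and the two kinds of transition data enter the problem.

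**Simulation from Logged Data.** Comparing policies with shared randomness is classical (see Ng and Jordan, 2000). Drawing transitions from one queue per state-action pair follows Mandel et al. (2016).

## 5 Theory of Reward-Free Tuning

All proofs are in the appendix.

### 5.1 Three Lower Bounds

We use one result from distribution testing. Let
$$\Psi(m,a,b)=\frac{\sqrt m}{b^2}+\frac{ma}{b^2}+\frac{ma^2}{b^4}.$$

**Lemma 1** (Canonne et al., 2022, Theorems 1.1 and 2.1, Corollary 3.2). *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $0<a\le c_0b$ and $b\le c_0$, and let $u$ be a known distribution on $m$ points. To distinguish $\|q-u\|\le a$ from $\|q-u\|\ge b$ with probability $4/5$, it suffices to draw $O(\Psi(m,a,b))$ samples from $q$. If $u$ is uniform and $m\ge1/c_0$, then $\Omega(\Psi(m,a,b)/\log m)$ samples are necessary.*

The next three lemmas assume $C\le ct$, $\epsilon\le c$ and $S\ge1/c$. They hold with $K=2$, three actions and $\delta=1/4$.

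In the first example, both candidates depart from the expert at a single state. The departure determines where the next order $t$ steps are spent, and demonstrations reveal nothing about its outcome.

**Lemma 2.** *Even if the expert is known, every $(C,\epsilon)$-selector needs $n\ge cB/\log S$.*

In the second example, the outcome of every departure is known. The unknown is how often each point of departure is reached, which either dataset can reveal.

**Lemma 3.** *Every $(C,\epsilon)$-selector needs*
$$n+N\ge\frac{c\,St\tau}{C^3\epsilon\log S}.$$

In the third example, only the expert's actions are unknown.

**Lemma 4.** *Suppose also that $C\le c\sqrt S$. Even if all transition probabilities are known, every $(C,\epsilon)$-selector needs*
$$N\ge\frac{c\,t\min\{\tau,\sqrt S\}}{C\epsilon}.$$

### 5.2 Matching Upper Bounds

Let $w(\sigma)=\min\{1,T\sigma\}/\sigma^2$.

**Lemma 5.** *Let $\pi,\pi'$ be deterministic ergodic policies with mixing time at most $t$, and let $d=\|\rho_{\pi'}-\rho_\pi\|$.*

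1. *In a paired rollout, $Y\sim\rho_\pi$ and the law of $Y'$ is within $\zeta$ of $\rho_{\pi'}$. Each pair on the second path has law within $2d$ of $\rho_\pi$.*
2. *A split has probability at most $\min\{1,Td\}$.*
3. *Let $80\zeta\le\sigma\le2$ and $y\ge1$. With $M=O(y\,w(\sigma))$ rollouts, each fixed set $F$ satisfies*
$$|\hat\Delta(F)-(\rho_{\pi'}-\rho_\pi)(F)|\le\max\{d,\sigma\}/40$$
*with probability at least $1-2e^{-y}$. For $y=2S+L$, this holds for all $F$ simultaneously with probability at least $1-2e^{-L}$.*

Simulating every step after a split from exploratory data would be too expensive. However, a good candidate visits pairs at nearly the expert's rates, so spare demonstrations can supply most of those steps.

**Lemma 6.** *Algorithm 1 yields a $(4,\epsilon)$-selector with $N=\tilde O(St\tau/\epsilon)$ and $n=\tilde O(St\tau)$.*

**Lemma 7.** *Algorithm 2 yields a $(4,\epsilon)$-selector with $N=\tilde O(t\min\{\tau,\sqrt S\}/\epsilon)$ and $n=\tilde O(St\tau/\epsilon)$.*

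If the expert is known, we can condition on a split and apply a tolerant tester.

**Lemma 8.** *Suppose the expert is known. For all $C$ above an absolute constant, there is a $(C,\epsilon)$-selector with $n=\tilde O(B)$. For $C\ge2t+2$, there is one with $n=0$.*

### 5.3 The Sample Complexity of Selection

**Theorem 1.** *Fix a constant $C\ge4$, and consider the conditions*
$$n\ge\Lambda\,St\tau,\qquad N\ge\Lambda\,\frac{t\min\{\tau,\sqrt S\}}{\epsilon},\qquad n+N\ge\Lambda\,\frac{St\tau}{\epsilon}.\tag{2}$$
*For some $\Lambda=\tilde O(1)$, they are sufficient for a $(C,\epsilon)$-selector to exist. If $S$, $t$ and $1/\epsilon$ exceed a constant depending on $C$, they are necessary with $\Lambda=c/(C^4\log S)$, already for $K=2$ and $\delta=1/4$.*

**Theorem 2.** *Suppose the expert is known, $S\ge1/c$ and $\delta\le1/4$. For $1/c\le C\le ct$ and $\epsilon\le c$, the least $n$ that admits a $(C,\epsilon)$-selector lies between $cB/\log S$ and $\tilde O(B)$. For $\epsilon\le1/t$, the best factor attainable with $n$ parallel samples is given by (1), up to logarithmic factors.*

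Smith et al. obtain exploratory data from one trajectory of length $N_X$. Its policy has mixing time $t_X$ and gives every pair stationary mass above $p_{\min}$.

**Corollary 1.** *In that model, the upper bounds hold with $N_X=\tilde O(n\,t_X/p_{\min})$, where the logarithms also involve $1/p_{\min}$. For every $p_{\min}\le1/(36S)$, the lower bounds hold with $n$ replaced by $3p_{\min}N_X$, using four actions and $t_X=1$.*

## 6 Consequences for Offline Evaluation

**Tuning with a Reward.** Given the reward, $\tilde O(1/\epsilon^2)$ simulated paths of length $T$ evaluate every candidate to accuracy $\epsilon$. Thus $n=\tilde O(t/\epsilon^2)$ suffices to find a nearly best candidate for that reward. For fixed $t$ and $\epsilon$, removing the reward from the protocol of Smith et al. costs a factor of nearly $S$ in exploratory data, whatever replaces it.

**Training.** Their Lemmas 2 and 3 give a policy within $1$ of optimal at every state, for the $\gamma$-discounted intrinsic reward. This takes $\mathrm{poly}(1/(1-\gamma))\log(SA)$ parallel samples, where $A$ is the number of actions. By the expert's mixing, this policy's average intrinsic reward is at most $(1-\gamma)(2t+1)$ below the expert's.

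Take $1-\gamma$ of order $\epsilon/t^2$. Their Lemmas 6 and 7 then give imitation error $\epsilon$ with $N=O(St^3/\epsilon^2)$ and $n=\mathrm{poly}(t,1/\epsilon)\log(SA)$. For large $S$, data sufficient to *train* a good imitator can therefore be insufficient to *choose* between a good one and a bad one.

**Scarce Demonstrations.** Tuning matters most when candidates generalise from far fewer than $S$ demonstrations. Theorem 1 shows that $\tilde O(t\tau/\epsilon)$ held-out expert transitions are enough in this regime. The exploratory requirement then rises to $St\tau/\epsilon$, up to logarithms.

## 7 Conclusions

Imitation policies can be tuned with neither rewards nor interaction, but constant-factor selection needs nearly $S$ exploratory transitions per pair, multiplied by $t\tau$. Our bounds concern choosing among given policies, and do not restrict methods that construct a new one. The logarithmic gaps remain open, as does the full trade-off when $C$ grows and $N$ is finite.

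## A Proofs

### A.1 Three Lower Bounds

We begin with the ingredients common to the examples. Put $c_1=\max\{30,1/c_0\}$. The standing assumptions make $C/\tau=\max\{C/t,\epsilon\}$ as small as needed. In particular, $t\ge\tau\ge4$.

**Close and far priors.** Let $u$ be uniform on $m\ge1/c_0$ points, and set
$$a=1/\tau,\qquad b=c_1C/\tau,\qquad r=c\,\Psi(m,a,b)/\log m .$$
There are two priors over distributions $q$ with full support such that:

- under the *close* prior, $\|q-u\|\le a$;
- under the *far* prior, $\|q-u\|\ge b$;
- the two resulting laws of $\lfloor r\rfloor$ draws from $q$ are within $1/10$.

To see this, take the convex hulls of the product laws $q^{\otimes\lfloor r\rfloor}$ over $\|q-u\|\le2a$ and over $\|q-u\|\ge2b$. Both hulls are compact. If their distance exceeded $1/10$, the minimax theorem would give a $[0,1]$-valued statistic whose means on the two hulls are separated by $1/10$. Averaging it over a constant number of batches would contradict Lemma 1.

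Some two mixtures are therefore within $1/10$. Now replace each $q$ by $(q+u)/2$. This gives full support and halves distances to $u$. It is a randomised transformation of the draws, so it cannot move the mixtures further apart.

**Hub MDPs.** Each example has a hub, some leaves, possibly some gates, and actions $0,1,2$. Let $\omega=2/t$ and $0<\lambda\le1/2$. Policies play action $0$ unless we say otherwise, and undescribed actions lead to the hub. Described actions behave as follows.

- At the hub, the agent departs with probability $\lambda$ and otherwise stays.
- At a gate, it returns to the hub with probability $\omega$ and otherwise moves to a leaf.
- At a leaf, action $0$ returns to the hub with probability $\omega$ and otherwise stays.

Each example specifies the destinations, and trajectories start at the hub.

Every transition ends at the hub with probability at least $\omega$. Since $(1-\omega)^t<1/4$, mixing times are at most $t$. A policy that can reach every state is ergodic. The stationary mass outside the hub is
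$$\phi=\frac{\lambda}{\lambda+\omega}.$$
If departures pass through gates, the gates have mass $\omega\phi$ and the leaves have mass $(1-\omega)\phi$.

**Indistinguishability.** We construct two random instances $H_1,H_2$ with the same candidates. Under $H_k$, with probability at least $0.99$, the instance is valid and $k$ is the only acceptable answer. If a selector exists, the two laws of the data are therefore at distance at least $2\cdot0.99\cdot\frac34-1>0.48$.

The data will be generated by a fixed randomised procedure that reads entries, in order, from one or two hidden sequences. Suppose the first $\lfloor r\rfloor$ entries of the sequences have joint laws within $1/5$ under $H_1$ and $H_2$. If at most $r/100$ entries were read in expectation, coupling and Markov's inequality would put the laws of the data within $0.21$. Hence
$$\mathbb E[\text{number of entries read}]>r/100.\tag{3}$$

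In the first two examples, the hidden sequences are draws from $q_1$ and $q_2$. Under $H_k$, we draw $q_k$ from the close prior and, independently, $q_{3-k}$ from the far prior. The required bound of $1/5$ follows by the triangle inequality.

#### Proof of Lemma 2

Use $m=S-1$ leaves, no gates and $\lambda=\tau/(2t)$. On departure from the hub, action $0$ selects a leaf from $u$, and action $k\in\{1,2\}$ selects one from $q_k$. At the hub, the expert plays $0$ and candidate $k$ plays $k$.

The hub has mass $4/(4+\tau)$, so
$$d_k=\frac{4+\tau\|q_k-u\|}{4+\tau}.$$
The close candidate has error at most $5/\tau$. Since $\epsilon\le C/\tau$, we have $Cd_*+\epsilon\le6C/\tau$. The far candidate has error at least $b/2\ge15C/\tau$ and is unacceptable.

The expert's chain does not depend on $q_1$ or $q_2$. The parallel samples read $2n\lambda$ entries in expectation. By (3),
$$n>\frac{r\,t}{100\,\tau}=\Omega\left(\frac{t}{\tau\log S}\Big(\frac{\sqrt S\,\tau^2}{C^2}+\frac{S\tau}{C^2}+\frac{S\tau^2}{C^4}\Big)\right)=\Omega\Big(\frac{B}{\log S}\Big).\qquad\blacksquare$$

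#### Proof of Lemma 3

Use $m=\lfloor(S-1)/3\rfloor$ leaves, and gates $(k,i)$ for $k\in\{1,2\}$ and $i\le m$. Set $\lambda=\omega\epsilon\tau/C\le\omega$. Then $\phi\ge\lambda/(2\omega)$, so $\epsilon\le2C\phi/\tau$.

On departure from the hub, action $0$ selects gate $(k,i)$ with probability $q_k(i)/2$. At that gate, action $0$ selects a uniform leaf and action $1$ selects leaf $i$. The expert always plays $0$. Candidate $k$ plays $1$ exactly at the gates $(k,\cdot)$.

All three policies give the same mass to each gate. Conditional on being at a leaf, the expert has law $u$ and candidate $k$ has law $(u+q_k)/2$. Therefore
$$d_k=\frac\phi2\Big(\omega+(1-\omega)\|q_k-u\|\Big).$$
Since $\omega\le2/\tau$, the close candidate has error at most $3\phi/(2\tau)$. Thus $Cd_*+\epsilon\le7C\phi/(2\tau)$. The far candidate has error at least $\phi b/4\ge15C\phi/(2\tau)$ and is unacceptable.

Only departures from the hub read hidden entries. The two datasets contain at most $(n+N)\lambda$ such departures in expectation. By (3),
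$$n+N>\frac r{100\lambda}=\Omega\Big(\frac{S\tau^2}{C^4\log S}\cdot\frac{tC}{\epsilon\tau}\Big).\qquad\blacksquare$$

#### Proof of Lemma 4

Put $\tau'=\min\{\tau,\sqrt S\}$, $b'=c_1C/\tau'$ and $\lambda=\omega\epsilon\tau'/C$. As before, $\epsilon\le2C\phi/\tau'$. Use two leaves and $m=S-3$ gates. A departure from the hub selects a uniform gate. At a gate, action $j\in\{1,2\}$ selects leaf $j$. These dynamics are known to the selector.

Suppose two policies play action $1$ on fractions $x$ and $x'$ of the gates, and action $2$ on the rest. Their distance lies between
$$\tfrac12\phi|x-x'|\quad\text{and}\quad\phi\big(\omega+|x-x'|\big).$$
Fix two such candidates, with fractions $x_1,x_2\in[1/4,3/4]$ satisfying $b'\le|x_1-x_2|\le2b'$. This is possible because $1/m\le b'\le1/8$.

Under $H_k$, choose the expert's action independently at each gate: $1$ with probability $x_k$, and $2$ otherwise. By Chebyshev's inequality, with probability at least $0.99$ its fraction is within $5/\sqrt m\le6/\tau'$ of $x_k$. On this event, the expert reaches both leaves, and
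$$Cd_k+\epsilon\le\frac{10C\phi}{\tau'},\qquad d_{3-k}\ge\frac\phi2\cdot\frac{c_1C-6}{\tau'}\ge\frac{12C\phi}{\tau'}.$$
So only $k$ is acceptable.

Generate the demonstration by reading a new $\mathrm{Bernoulli}(x_k)$ entry whenever a gate is first visited. This reads at most $N\lambda$ entries in expectation. The Kullback–Leibler divergence per entry is at most $22b'^2$. By Pinsker's inequality, (3) applies with $r=1/(1100\,b'^2)$. Hence
$$N=\Omega\Big(\frac1{b'^2\lambda}\Big)=\Omega\Big(\frac{t\tau'}{C\epsilon}\Big).\qquad\blacksquare$$

### A.2 Matching Upper Bounds

We use two standard consequences of Bernstein's inequality for independent variables.

- **(B1)** Suppose $M$ variables lie in $[-1,1]$ and have average second moment at most $v$. With probability at least $1-2e^{-y}$, their average is within $O(\sqrt{vy/M}+y/M)$ of its mean.
- **(B2)** Suppose variables lie in $[0,R]$ and their sum has mean $\mu$. With probability at least $1-2e^{-L}$, the sum lies between $\mu/2-O(RL)$ and $2\mu+O(RL)$.

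From $2MT$ consecutive transitions of a policy, discard alternate stretches of length $T$, starting with the first. The remainder can be coupled with $M$ independent blocks, except with probability $M\zeta$. We treat these stretches as independent blocks.

The numbers of blocks and events below are polynomial in $S,K,t,1/\epsilon$ and $L$. Each contributes failure probability $O(2^{-L})$. Our choice of $L$ therefore makes all statements made "with high probability" hold together with probability at least $1-\delta$. Since this is a union bound, different tests may reuse data. It also makes $\zeta$ negligible relative to every scale used.

#### Proof of Lemma 5

The second path follows $\pi'$ from the state marginal of $\rho_\pi$. Its first pair has law within $d$ of $\rho_{\pi'}$. This distance never increases, and after $tL$ transitions it is at most $\zeta$. The triangle inequality completes part 1.

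The set $\{(s,\pi(s)):\pi(s)\ne\pi'(s)\}$ has zero mass under $\rho_{\pi'}$, so it has mass at most $d$ under $\rho_\pi$. A union bound over the block proves part 2.

For part 3, put $D=\max\{d,\sigma\}$. A summand of $\hat\Delta(F)$ vanishes unless there is a split. Because $w$ is decreasing, its second moment is at most
$$\min\{1,TD\}=D^2w(D)\le D^2w(\sigma).$$
Also $1/w(\sigma)\le2\sigma$. By (B1), taking $M$ to be a large constant multiple of $y\,w(\sigma)$ gives deviation at most $D/80$. The bias is at most $\zeta\le D/80$. Finally, the two policies use at most $2S$ pairs, so a union bound over $2^{2S}$ sets gives the simultaneous statement. $\blacksquare$

#### Proof of Lemma 6

We construct a test for candidate $k$ at a scale $\sigma\ge\epsilon/4$. Let $M=O((S+L)w(\sigma))$ be as in Lemma 5. Divide the demonstration into a first part supplying $M$ blocks and a second part containing $4M$ blocks. This takes $O(MT)=\tilde O(St\tau/\epsilon)$ transitions.

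For each pair $z$, form a queue. It contains the $n$ parallel samples at $z$, followed by the successive outcomes of $z$ in the second part of the demonstration.

Pair $\pi_k$ with the $M$ blocks from the first part, drawing fresh transitions from the queues. Reject if a queue runs out. Otherwise, accept exactly when $\|\hat\Delta\|\le3\sigma/2$.

For the analysis, give each pair an infinite sequence of independent successors, independent of the first part. Use its first $n$ entries as the parallel samples, and generate the second part from the subsequent entries. Each queue is then a prefix of the corresponding sequence. The *ideal* test, which uses the infinite sequences, produces independent paired rollouts. The real test agrees with it unless a queue runs out.

If $d_k>2\sigma$, Lemma 5 shows that the ideal test rejects with high probability. The real test then rejects as well.

If $d_k\le\sigma$, the ideal test accepts with high probability, and it remains to check the queues. By part 1 of Lemma 5, the expected number of visits to $z$ by the $\pi_k$-paths is at most $MT(\rho_E(z)+2\sigma)$. By (B2), with high probability the demand at $z$ is at most
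$$2MT\rho_E(z)+4MT\sigma+O(TL).$$
Applying (B2) to the $4M$ blocks of the second part, with high probability the queue has length at least
$$n+2MT\rho_E(z)-O(TL).$$
No independence between these two events is needed. The terms in $\rho_E(z)$ cancel, so $n\ge4MT\sigma+O(TL)$ suffices. Since $\sigma w(\sigma)=\min\{T,1/\sigma\}=\tilde O(\tau)$, this requirement is $\tilde O(St\tau)$. $\blacksquare$

#### Proof of Lemma 7

Put $\sigma=\epsilon/4$, so that $w(\sigma)=\tilde O(\tau/\epsilon)$. Steps 1 and 2 use separate halves of the parallel samples. Each simulation below uses $\tilde O(St\tau/\epsilon)$ transitions in total, so the samples never run out.

**Step 1.** Let $d_{jk}=\|\rho_j-\rho_k\|$. Simulate $O((S+L)w(\sigma))$ paired rollouts for each two candidates. The set $F_{jk}$ attains $\|\hat\Delta\|$, so the simultaneous bound in Lemma 5 gives, with high probability,
$$|(\rho_j-\rho_k)(F_{jk})|\ge d_{jk}-\frac{d_{jk}+\sigma}{20}.\tag{4}$$
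Condition on these sets.

**Step 2.** Fix $k$ and one of the sets $F$, and let $D=\max\{d_k,\sigma\}$. We estimate $(\rho_k-\rho_E)(F)$ to within $D/20$. Lemma 5 with $y=L$ does so using $N=\tilde O(t\tau/\epsilon)$. When $\sqrt S<\tau$, we use the following estimator instead.

Let $M$ be a large constant multiple of $\sqrt{(S+L)L}/\sigma$. Take $2M$ expert blocks, which requires $N=\tilde O(t\sqrt S/\epsilon)$. Let $G$ be the set of states seen in the first $M$ blocks.

With high probability, a new block contains a state outside $G$ with probability at most $(S+L)/M$. Indeed, a fixed set violating this bound contains all $M$ blocks with probability at most $e^{-S-L}$, and there are at most $2^S$ sets. Condition on $G$, and let $\tilde\pi$ follow the expert on $G$ and $\pi_k$ elsewhere. The selector knows $\tilde\pi$. We will not need it to mix.

Let $s_1,\dots,s_M$ be the initial states of the remaining blocks. Form two averages.

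- Pair each remaining block with a $\tilde\pi$-path. Let $A_1$ be the average of $\mathbf 1_F$ at the end of the $\tilde\pi$-path minus $\mathbf 1_F$ at the end of the block.
- Simulate $M'=O(Lw(\sigma))$ paths of $\pi_k$, each from a uniformly chosen $s_j$, and pair each with a $\tilde\pi$-path. Let $A_2$ be the average of $\mathbf 1_F$ at the end of the $\pi_k$-path minus $\mathbf 1_F$ at the end of the $\tilde\pi$-path.

Given the states $s_j$, the contributions of $\tilde\pi$ to the mean of $A_1+A_2$ cancel. Since $\pi_k$ and $\pi_E$ mix from every state, that mean is within $2\zeta$ of $(\rho_k-\rho_E)(F)$.

A split in $A_1$ requires a state outside $G$. Apply (B2) to the conditional split probabilities at the independent states $s_j$. With high probability, their average is $O((S+L)/M)$. By (B1), $A_1$ then deviates from its conditional mean by $O(\sqrt{(S+L)L}/M)\le\sigma/80$.

A split in $A_2$ requires the $\pi_k$-path to reach a state where $\pi_k\ne\pi_E$. Until then, this path has the law of an expert path. From a start drawn from the expert's stationary distribution, the probability is therefore at most $\min\{1,Td_k\}$. By (B2), with high probability the average conditional split probability is at most
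$$2\min\{1,Td_k\}+O(L/M)\le3\min\{1,TD\}.$$
As in Lemma 5, a large enough constant in $M'$ makes the deviation of $A_2$ at most $D/80$. The total error of $A_1+A_2$ is at most $D/20$.

**Step 3.** Let $k_*$ be a best candidate. Put $g_k=\max_F|(\rho_k-\rho_E)(F)|\le d_k$, with the maximum taken over the sets from step 1. The selection rule gives
$$g_{\hat k}\le d_*+\frac{d_{\hat k}+d_*+2\sigma}{20}.$$
On the other hand, (4) and $d_{\hat kk_*}\ge d_{\hat k}-d_*$ give
$$\frac{19(d_{\hat k}-d_*)-\sigma}{20}\le g_{\hat k}+g_{k_*}\le g_{\hat k}+d_*.$$
Together these imply $18d_{\hat k}\le60d_*+3\sigma$. Hence $d_{\hat k}\le4d_*+\epsilon$. $\blacksquare$

#### Proof of Lemma 8

Let $\kappa_k$ be the expert's stationary probability of a state where $\pi_k\ne\pi_E$. This quantity is known, and the proof of Lemma 5 shows that $\kappa_k\le d_k$.

Consider a paired rollout with only $t+1$ pairs. Its second endpoint has law within $d_k/2$ of $\rho_k$, and within $(t+1)\kappa_k$ of $\rho_E$. Thus $d_k\le(2t+2)\kappa_k$, and minimising $\kappa_k$ proves the claim for $C\ge2t+2$.

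Now let $8/c_0^2\le C<2t+2$. We construct a test for Algorithm 1 at scale $\sigma\ge\epsilon/C$, where $\zeta\le\sigma$. The split probability $\theta$ for $(\pi_E,\pi_k)$ can be computed from the expert's chain.

If $\theta>T\sigma$, reject, since Lemma 5 gives $d_k>\sigma$. Otherwise, if $\theta\le C\sigma/4$, accept, since $d_k\le\theta+\zeta\le C\sigma/2$.

In the remaining case put $x=\sigma/\theta$. Then
$$x<4/C,\qquad 1/x\le\min\{T,1/\sigma\}=\tilde O(\tau).$$
Let $\nu$ and $\nu'$ be the laws of $Y$ and $Y'$ conditional on a split. They are supported on at most $2S$ pairs, and $\nu$ is known. The endpoints agree when there is no split, so
$$\big|\,\theta\|\nu'-\nu\|-d_k\,\big|\le\zeta .$$
Hence $d_k\le\sigma$ implies $\|\nu'-\nu\|\le2x$, and $d_k>C\sigma/2$ implies $\|\nu'-\nu\|\ge Cx/4$. Apply Lemma 1 with $a=2x$ and $b=c_0Cx/4$. It needs $M=O(\Psi(2S,a,b))$ draws from $\nu'$.

To produce one draw, sample the known expert chain up to the split, conditional on a split occurring. Then continue under $\pi_k$. Expert actions are simulated from the known matrix, and each other action uses one exploratory transition.

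Suppose $d_k\le\sigma$. By part 1 of Lemma 5, an unconditioned $\pi_k$-path takes at most $2T\sigma$ non-expert actions in expectation. Conditional on a split, the expectation is at most $2Tx$. Abort and reject if the $M$ draws require more than $40TxM$ exploratory transitions. By Markov's inequality, this has probability at most $1/20$ when $d_k\le\sigma$. Aborting does no harm when rejection is required.

The test is therefore correct with probability at least $3/4$. A majority vote over $O(L)$ independent runs is correct with high probability, and uses
$$O(LTxM)=O\left(LT\Big(\frac{\sqrt S}{C^2x}+\frac S{C^2}+\frac S{C^4x}\Big)\right)=\tilde O(B)$$
parallel samples. $\blacksquare$

### A.3 The Sample Complexity of Selection

#### Proof of Theorem 1

Under (2), either $N$ or $n$ is at least $\Lambda St\tau/(2\epsilon)$. In the first case, the first condition lets us apply Lemma 6. In the second case, the second condition lets us apply Lemma 7. A $(4,\epsilon)$-selector is also a $(C,\epsilon)$-selector. The three necessary conditions follow from Lemmas 2, 4 and 3, respectively. $\blacksquare$

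#### Proof of Theorem 2

The bounds on $n$ are Lemmas 2 and 8. If $\epsilon\le1/t$, then $\tau=t$. Requiring each term of $B$ to be at most $n$, and solving for $C$, gives the three terms of (1) that depend on $n$.

Lemma 8 attains their sum plus a constant, up to logarithms, and always attains $2t+2$. Lemma 2 gives the converse for all $1\le C\le ct$. Any factor above $ct$ is already at least a constant multiple of (1). $\blacksquare$

#### Proof of Corollary 1

Lemma 4 of Smith et al. (2023) states that
$$O\left(\frac{t_X}{p_{\min}}\log\frac2{p_{\min}}\,\log\frac{SA}{\delta'}\right)$$
exploratory transitions simulate one parallel sample, except with probability $\delta'$. Applying it $n$ times, with $\delta'=\delta/(2n)$, transfers the upper bounds.

For the lower bounds, add a fourth action to each example. From any state, it moves to the hub with probability $1/2$ and to a uniform state otherwise. The exploratory policy plays each original action with probability $3p_{\min}$ at the hub and $3Sp_{\min}$ elsewhere. It plays the new action with the remaining probability, which is at least $3/4$.

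This gives $t_X=1$. The hub has stationary mass at least $3/8$, and every state has mass at least $3/(8S)$. Every pair therefore has mass above $p_{\min}$.

In Lemmas 2 and 3, hidden entries are read only when an original action is played at the hub. Each such action is played at most $3p_{\min}N_X$ times in expectation, so (3) applies with this number in place of $n$. In Lemma 4, the exploratory data are independent of the hidden sequence. $\blacksquare$
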